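# Polynomial-Time Approximate Inference with Transitivity for Soft Two-Variable Models without Reciprocity Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transitivity is the standard example of a formula that lifted inference algorithms cannot handle. We show that it is no obstacle to approximate inference in a broad class of models. Fix a Markov logic network consisting of soft quantifier-free two-variable formulas and one transitivity formula, of positive or infinite weight, for a relation $R$. Assume that the two-variable formulas do not penalize reciprocated $R$-pairs and do not couple $R(x,x)$ to a second individual. Then the partition function can be estimated with relative error $\varepsilon$, and the distribution sampled within total variation distance $\varepsilon$, in time polynomial in the domain size and $1/\varepsilon$. Arbitrary unary evidence is allowed, as is binary evidence about boundedly many individuals. The class contains the Friends & Smokers model with transitivity.

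## Introduction

Lifted inference aims at running times polynomial in the number of individuals. This has been achieved for formulas with two logical variables. The rule that friends of friends tend to be friends needs three, and it has long served as the test case for going further (Beame et al. 2015).

Niepert (2013) proposed that symmetry, rather than the syntax of the formulas, explains why marginal estimation is feasible in large relational models. He wrote the distribution as a mixture over orbits and averaged the output of a Gibbs sampler over each orbit. His experiments included the Friends & Smokers model with transitivity, on which this Rao-Blackwell estimator scaled like a lifted algorithm. His guarantee, however, depends on the mixing time of a quotient Markov chain, which can be exponential (Example 3). This leaves open whether any algorithm estimates the marginals of that model in polynomial time.

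We prove that one does. The result holds for every fixed Markov logic network that adds a positively weighted or hard transitivity formula for $R$ to soft quantifier-free two-variable formulas. These formulas must neither penalize reciprocated $R$-pairs nor couple $R(x,x)$ to another individual. The weights may be arbitrarily large, are not scaled with the domain size, and may lie on a phase boundary. Marginals of boundedly many atoms are obtained with relative error, even when they are exponentially small. Evidence may be unary or may concern boundedly many individuals.

The algorithm rests on a structure theorem. In a typical world, most individuals fall into boundedly many classes. Between two classes, $R$ is complete, empty, or given by independent coin flips. The other individuals form a smaller instance of the same problem, and after boundedly many repetitions only logarithmically many remain. Up to renaming there are polynomially many such descriptions, so we can sum over their orbits directly.

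## Background

We recall Markov logic and one result on graph limits.

#### Markov Logic

A Markov logic network (MLN) is a finite list of weighted formulas (Richardson and Domingos 2006). On a domain of $n$ individuals, a world assigns truth values to all ground atoms. Each violated grounding of a formula of weight $w$ multiplies the weight of the world by $e^{-w}$. A formula is soft if its weight is finite and hard if $w=\infty$. We take finite weights to be rational.

Evidence $E$ is a set of ground literals, and $Z(E)$ is the total weight of the worlds satisfying it. We call $E$ *$k_0$-centered* if some set of at most $k_0$ individuals meets every binary literal in $E$. Unary literals are unrestricted.

#### Graph Limits

A *kernel* $\pi$ consists of a measurable assignment of finitely many types to $[0,1]$ and, for each pair $(u,v)$, a distribution on the four joint states of the arcs $u\to v$ and $v\to u$. These distributions are measurable and consistent under exchanging $u$ and $v$. Every finite directed graph with typed vertices defines a step kernel.

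The cut distance compares the integrals of type and state probabilities over all sets $G\times G'$, minimized over measure-preserving relabelings. We use the following theorem, in its version with finitely many colors: *the space of kernels is compact in the cut distance, and the density of each finite pattern is continuous* (Lovász and Szegedy 2007; 2010).

## Related Work

Exact inference takes polynomial time in the domain size for two-variable logic (Van den Broeck 2011; Van den Broeck, Meert, and Darwiche 2014), also with counting quantifiers (Kuželka 2021). Known tractable forms of transitivity impose additional hard structure, such as symmetry (Kazemi et al. 2016) or a linear order (Tóth and Kuželka 2023). Exact counting is $\#\mathrm P_1$-hard with three variables (Beame et al. 2015) and with two linear orders (Kuang et al. 2025). Jaeger (2015) gives conditional lower bounds for approximate inference with general quantifier-free formulas. The approximation scheme of van Bremen and Kuželka (2020) calls a propositional model counter and has no polynomial time bound.

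The closest structural results concern random partial orders. Kleitman and Rothschild (1975) proved that almost all partial orders have three layers. Prömel, Steger, and Taraz (2001) found phase transitions as the number of comparable pairs varies. Tousinejad and Koponen (2026) used graph limits to show that a soft clique constraint of fixed weight forces a multipartite structure with probability tending to one. We need arbitrary types and weights, type counts of different orders of magnitude, and a prescribed error. To our knowledge, no earlier work gives a polynomial-time approximation scheme for this class.

Several ingredients are classical. Improving a configuration by cloning and shifting mass goes back to Zykov (1949) and Motzkin and Straus (1965). Counting graphs near a kernel by entropy follows Chatterjee and Varadhan (2011). Our removal of exceptional vertices follows the approach of Kleitman and Rothschild, and we handle overlapping sets as Karp and Luby (1983) do.

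## Density Estimation with Transitivity

Consider an MLN with unary and binary predicates and no constant or function symbols. It consists of soft quantifier-free formulas with at most two variables, together with
$$R(x,y)\wedge R(y,z)\Rightarrow R(x,z)\qquad\text{with weight }w\in(0,\infty].$$

The *type* of an individual $u$ lists the truth values of all atoms on $u$ alone, except $R(u,u)$. For distinct $u,v$, multiply the factors of the two-variable groundings that use both. Then sum over the atoms between $u$ and $v$ whose predicate is not $R$. This gives a positive number $\psi_{ij}$ depending on the two types and on $i=R(u,v)$, $j=R(v,u)$.

**Definition 1.** Such an MLN is *admissible* if no formula with exactly two variables contains $R(x,x)$ or $R(y,y)$, and $\psi_{00}\psi_{11}\ge\psi_{01}\psi_{10}$ for every pair of types.

The inequality says that reciprocity is not penalized. It is an equality, whatever the weights, if no two-variable formula contains binary atoms in both directions. This covers Friends & Smokers (Singla and Domingos 2008). It remains true if $R(x,y)\Rightarrow R(y,x)$ is added with a finite nonnegative weight.

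**Theorem 2.** *Fix an admissible MLN and an integer $k_0$. There is a randomized algorithm that, given $n$, $k_0$-centered evidence $E$, and $\varepsilon\in(0,1)$, does the following in time polynomial in $n$ and $1/\varepsilon$:*

*(a) it returns $\hat Z$ with $|\hat Z-Z(E)|\le\varepsilon Z(E)$ with probability at least $3/4$;*

*(b) if $Z(E)>0$, it returns a world whose distribution is within total variation distance $\varepsilon$ of the MLN's distribution given $E$.*

Adding a fixed number of query literals to $E$ increases $k_0$ by a constant. Two applications of (a) therefore estimate their conditional probability with relative error.

Orbit averaging of a Gibbs sampler gives no such guarantee.

**Example 3.** Let transitivity, with $w=1$, be the only formula. Every relation directed from one half of the domain to the other is transitive, so $Z\ge2^{\lfloor n^2/4\rfloor}$. At most $2^{0.2n^2}$ relations contain 97% or more of all pairs. Hence $R(u,v)$, for $u\ne v$, has probability at most $0.98$ when $n$ is large. Deleting one pair from the complete relation creates at least $n-2$ violations. A Gibbs sampler started there stays for exponentially many steps with high probability, as does its quotient chain. Throughout this time the Rao-Blackwell estimate is $1$.

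## Templates and Roles

After fixing the types and summing out the other predicates, only $R$ remains. We describe its distribution in a form suited to recursion. Juxtaposition denotes composition of relations, and relations and weights on types are also applied to objects of those types.

**Definition 4.** A *system* consists of a finite set of types, real weights $h_{\sigma\sigma'}$, $h'_\sigma$ and $r_{\sigma\sigma'}=r_{\sigma'\sigma}\ge0$, a weight $w\in(0,\infty]$, and relations $A_0,B_0$ on types with
$$B_0\subseteq A_0,\qquad A_0A_0\subseteq A_0,\qquad A_0B_0\cup B_0A_0\subseteq B_0.\tag{1}$$
A *world* on a finite typed set $W$ is a relation $X\subseteq W^2$ that contains $B_0$ and whose off-diagonal pairs lie in $A_0$. Its weight is
$$\omega(X)=\exp\Big(\sum_{(u,v)\in X,\ u\ne v}\big(h_{uv}+r_{uv}\mathbb I_{\{(v,u)\in X\}}\big)+\sum_{(u,u)\in X}h'_u-w\,\mathrm{viol}(X)\Big).$$
Here $\mathrm{viol}(X)$ counts the triples violating transitivity, and $\infty\cdot0=0$. We write $Z_W$ for the total weight and $\mathbb P_W$ for the distribution.

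Constants may depend on the system but never on $W$. For each pair of types put $g=\log(1+e^h)$ and $p=e^h/(1+e^h)$. Let $\kappa>0$ be the least value of $g-\max(h,0)$, and let $p_0>0$ be the least value of $\min(p,1-p)$.

By (1), inserting new individuals with only the pairs required by $B_0$ creates no violation. So for $S\subseteq W$ and any world $Y$ on $W\setminus S$,
$$\sum_{X\text{ extends }Y}\omega(X)=e^{\pm O(|S||W|)}\,\omega(Y).\tag{2}$$
In particular, the restriction of $\mathbb P_W$ to $W\setminus S$ is at most $e^{O(|S||W|)}\mathbb P_{W\setminus S}$.

**Definition 5.** A *template* $T$ is a finite or countable set of typed *classes* with relations $A,B$ such that $B_0\subseteq B\subseteq A\subseteq A_0$ and $AA\subseteq B$. Pairs in $B$ are *forced*, pairs in $A\setminus B$ are *free*, and the others are *absent*. Put
$$f(P,Q)=\begin{cases}h_{PQ}+r_{PQ}\mathbb I_{\{(Q,P)\in B\}}&(P,Q)\text{ forced},\\ g_{PQ}&(P,Q)\text{ free},\\0&(P,Q)\text{ absent}.\end{cases}$$
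For masses $x=(x_P)$, let $F(x)=\sum_{P,Q}f(P,Q)x_Px_Q$.

A class $P$ is *looped* if $(P,P)\in A$. A looped class lies in no free pair, and two classes related in both directions are looped. If individuals are assigned to classes, every choice of the free pairs gives a transitive relation. For a finite template with class sizes $x$, these relations have total weight $\exp(F(x)+O(|W|))$.

**Example 6.** Take one type with $h=r=0$ and classes $1,2,3$. Let $(1,2)$ and $(2,3)$ be free and $(1,3)$ forced. Then $F(x)=x_2(x_1+x_3)\log2$. This is the Kleitman–Rothschild configuration.

A role describes how a further individual can be attached to a template.

**Definition 7.** A *role* $\rho$ over $T$ consists of a type and sets of classes $D^*\subseteq D$ and $U^*\subseteq U$. The sets $D,U$ contain its possible predecessors and successors, and $D^*,U^*$ the forced ones. We require that:

- $D\times U\subseteq B$;
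- every $A$-predecessor of a member of $D$ lies in $D^*$;
- every $A$-successor of a member of $U$ lies in $U^*$;
- all possible pairs lie in $A_0$, and all pairs in $B_0$ are forced.

Define relations on roles by
$$(\rho,\rho')\in A_T\iff(\rho,\rho')\in A_0,\quad D(\rho)\subseteq D^*(\rho'),\quad U(\rho')\subseteq U^*(\rho),$$
$$(\rho,\rho')\in B_T\iff(\rho,\rho')\in B_0\ \text{ or }\ U(\rho)\cap D(\rho')\ne\emptyset.$$

Each class is itself a role. For a class $Q$, the definitions give
$$Q\in U(\rho)\Rightarrow(\rho,Q)\in A_T,\qquad(\rho,Q)\in B_T\Rightarrow Q\in U^*(\rho),$$
and likewise for predecessors. A role is *saturated* if all the converse implications hold. A template is saturated if its classes are.

The *value* of a role is $\mathrm{val}(\rho)=\sum_Q(f(\rho,Q)+f(Q,\rho))x_Q$, with $f$ defined as for classes. For finite $T$, the *derived system* has the saturated roles as types, $A_T,B_T$ as constraints, and the inherited weights. All colorings by classes or roles below preserve types.

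**Lemma 8.** *Let $T$ be a template.*

*(a) The relations $A_T,B_T$ satisfy (1). Any role $\rho$ can be added to $T$ as a class, looped exactly when $(\rho,\rho)\in B_T$.*

*(b) If $\rho$ is not saturated, some role of its type has value at least $\mathrm{val}(\rho)+\kappa x_Q$ for some class $Q$.*

*(c) Two templates that intersect in $T$ combine into one by using $B_T$, for both $A$ and $B$, between their classes outside $T$.*

*(d) Let $T$ be finite and saturated. Split $W$ into a set $V$ colored by classes and a set $W'$ colored by saturated roles. If $X$ is a world of the derived system on $W$, no violation meets $V$. Conditioned on this event, $X|_{W'}$ has the distribution of the derived system. The undetermined atoms meeting $V$ are independent of it and of each other, and each free pair has probability $p$.*

A template is *reduced* if its classes have distinct roles and $B=B_0\cup AA$. A saturated template with distinct roles is reduced. A *move of size $s$* replaces $(T,x)$ by a template with the same total mass of each type, such that the two agree after removing mass $s$ from each.

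**Lemma 9.** *Every system has a constant $K$ with the following property. If a reduced template with positive summable masses has more than $K$ classes, some move increases $F$.*

*If the template is finite and the masses are sufficiently large integers, the move can be chosen integral, with size $s\ge\frac12\min_Px_P$ and gain at least $\gamma s^2$. Here $\gamma>0$ depends only on the system and the template.*

This gain is measured against the smallest class, however large the others are. That will bound the depth of the recursion.

## Symmetry-Aware Decomposition

Call a template *basic* if it is saturated, reduced, and has between $1$ and $K$ classes. Write $m=|W|$, and let $\bar p_{PQ}$ be $1$, $p_{PQ}$ or $0$ for a forced, free or absent pair.

A world is *$(\ell,\eta)$-close* to $T$ if there are disjoint sets $C_P\subseteq W$ of the appropriate types, each of size at least $m/\ell$ and together covering all but $\eta m$ individuals, such that
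$$\big||X\cap(G\times G')|-\bar p_{PQ}|G||G'|\big|\le\eta m^2\qquad\text{for all }G\subseteq C_P,\ G'\subseteq C_Q.$$

**Lemma 10.** *For every function $\eta:\mathbb N\to(0,1)$ there are $L_0$ and $c>0$ such that, for large $m$, with probability at least $1-e^{-cm^2}$ the world is $(\ell,\eta(\ell))$-close to a basic template for some $\ell\le L_0$.*

Closeness determines only the leading term of $\log Z_W$. Relative error requires an exact description.

**Definition 11.** Fix $\theta\in(0,1)$ and $L\ge1$. A *frame* of $X$ is a basic template $T$ and a coloring of $W$ by saturated roles satisfying the conditions below. Individuals whose color is a class of $T$ are *finished*, and the others are *residual*.

- **(F1)** Each class has at least $m/L$ members. The number of residual individuals is at most $\theta$ times the smallest class size.
- **(F2)** $X$ is a world of the derived system under this coloring.
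- **(F3)** Whenever the pairs from an individual to a class, or from a class to an individual, are free, the fraction present lies in $[p_0/4,1-p_0/4]$.

**Lemma 12.** *For fixed $\theta$ and $L$, all frames of a given world can be listed in time polynomial in $m$.*

**Lemma 13.** *For every $\theta$ there are $L$ and $c>0$ such that the following holds for large $m$ and all integers $1\le k\le m$. With probability at least $1-e^{-ckm}$, the world has a frame after deleting at most $\min(2k-2,m/2)$ individuals.*

The residual individuals form an instance of the derived system, so we can repeat the construction.

**Definition 14.** A *plan* of length $j\ge0$ starts with $W_1=W$. Step $i$ deletes a set $S_i$ containing at most half of $W_i$. It then specifies a basic template $T_i$ of the current system and a coloring of $W_i\setminus S_i$ by saturated roles satisfying (F1). The residual set is $W_{i+1}$, and the next step uses the derived system.

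The *cost* of the plan is $\sum_i|S_i||W_i|$. A world *respects* the plan if (F2) holds at every step, and *follows* it if (F3) holds as well.

**Theorem 15.** *For every system there are $\theta$ and $L$ such that the following hold for every sufficiently large constant $C$. Let $n=|W|$ and $t\ge1$.*

*(a) If $t\ge\log n$, then with probability at least $1-e^{-t}$ the world follows a plan of cost zero and length $j\le K$, with $|W_i|>Ct$ for $i\le j$ and $|W_{j+1}|\le Ct$.*

*(b) If $n\le t$, then with probability at least $1-e^{-t}$ the world respects a plan of cost at most $Ct$ and length $j\le K$, with $|W_{j+1}|\le C\sqrt t$.*

The algorithm takes $t=O(\log(n/\varepsilon))$. The plans in (a) form polynomially many orbits under renaming, and each leaves an instance with $O(t)$ individuals. Exhaustive summation over that instance would take time $e^{O(t^2)}$, which is not polynomial. Part (b) reduces this to $e^{O(t)}$.

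## Discussion

For fixed admissible MLNs with boundedly centered evidence, approximate inference with transitivity takes polynomial time. This confirms the tractability suggested by Niepert's evidence-free experiment, through a different algorithm. The mixture components are orbits of plans, which are few enough to enumerate.

The constants and the degree of the polynomial depend on the MLN, including its weights. They come partly from compactness, and we make no claim of practical efficiency. We do not cover binary evidence spread over a constant fraction of the individuals, as in some of Niepert's experiments. Nor do we cover hard two-variable formulas or penalties on reciprocity. Such penalties can favor long linear orders, and our proofs of Lemmas 9 and 10 then fail.

# Appendix

## Proof of Lemma 8

(a) We first show $B_T\subseteq A_T$. Suppose $P\in U(\rho)\cap D(\rho')$. Then $(\rho,\rho')\in A_0A_0\subseteq A_0$. Any $Q\in D(\rho)$ has $(Q,P)\in B$, so $Q\in D^*(\rho')$. If instead $(\rho,\rho')\in B_0$, any $Q\in D(\rho)$ has $(Q,\rho')\in A_0B_0\subseteq B_0$, so again $Q\in D^*(\rho')$. Successors are symmetric.

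The other inclusions in (1) hold because $D$ grows and $U$ shrinks along $A_T$.

When $\rho$ is added as a class, the role conditions cover all triples in which it occurs once. A path $\rho\to P\to\rho$ gives $(\rho,\rho)\in B_T$. If $(\rho,\rho)\in B_T\subseteq A_T$, then $D=D^*$ and $U=U^*$, which covers the other triples.

(b) By symmetry there are two cases.

If $(\rho,Q)\in A_T$ but $Q\notin U$, then $Q$ is not looped and $Q\notin D$. Adding $Q$ to $U$ gives a role and gains $g\,x_Q$.

If $Q\in U^*$ but $(\rho,Q)\notin B_T$, then again $Q$ is not looped and $Q\notin D$. Removing $Q$ from $U^*$, while keeping it in $U$, gives a role and gains $(g-h)x_Q$.

(c) Classes outside $T$ define roles over $T$. On either side, $A\subseteq A_T$ and $B_T\subseteq B$ for these roles. Consider a path of two steps that meets both sides outside $T$. If its middle lies in $T$, its ends are related by $B_T$. If one end lies in $T$, the required pair is forced because $B_T\subseteq A_T$. Otherwise one step lies in $B_T$ and the other in $A_T$, and (a) applies.

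(d) Let $(u,v),(v,z)\in X$ with $u\ne v\ne z$, and identify individuals with their roles. If $v\in V$ has class $P$, saturation gives $P\in U(u)\cap D(z)$. If $u\in V$ has class $P$, then $P\in D(v)\subseteq D^*(z)$. In both cases $(u,z)\in B_T$, so $(u,z)\in X$. The case $z\in V$ is symmetric.

The reverse of a free pair is absent, so no reciprocity term involves a free pair meeting $V$. Thus $\omega(X)$ is $\omega(X|_{W'})$ times a product of single-atom factors. ∎

## Proof of Lemma 9

Put $x_*=\inf_Px_P$, which is zero if $T$ is infinite. We describe several moves, each having the required size and gain when it applies. We then bound the number of classes if none applies. In the integral case, halves are rounded.

**Resizing.** Call a finitely supported vector $d$ *balanced* if it sums to zero on each type. Suppose $F(d)>0$ for such a vector. We may take $d$ integral and depending only on $T$. One of $x\pm\lambda d$ gains at least $\lambda^2F(d)$. Choose $\lambda=\lfloor x_*/\|d\|_\infty\rfloor$ in the integral case and a small $\lambda>0$ otherwise. So we may assume
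$$F(d)\le0\quad\text{for all balanced }d.\tag{3}$$

Let $C_0\ge1$ bound $2|F(\delta_Q-\delta_P)|$ for all classes, where $\delta_P$ is a unit vector. Suppose $P,Q$ have the same type and $\Delta=\mathrm{val}(Q)-\mathrm{val}(P)>C_0x_*$. Move mass $s=\min(x_P,\Delta/C_0)$ from $P$ to $Q$, rounded down in the integral case. This gains at least $C_0s^2/2$. So we may assume
$$|\mathrm{val}(P)-\mathrm{val}(Q)|\le C_0x_*\quad\text{for classes of the same type}.\tag{4}$$

**Looped classes.** These split into *cliques* of mutually related classes. The classes of a clique have distinct types, since their roles are distinct. Call the set of these types its *support*. We show that no two cliques have the same support.

If $B_0$ contains a pair of types from the support, then by (1) it contains all such pairs, and uniqueness follows.

Otherwise, let $\xi$ be the mass vector of the clique and $s$ its total mass. Put
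$$H_0=\sum h_{\sigma\sigma'}\xi_\sigma\xi_{\sigma'},\qquad H_1=\sum(h_{\sigma\sigma'}+r_{\sigma\sigma'})\xi_\sigma\xi_{\sigma'}\ge H_0.$$
Suppose $H_1\le0$. Split each class of the clique into a lower and an upper half. Make all pairs from lower to upper halves free and all other internal pairs absent, keeping the external relations. This is a template, and the move gains at least $\kappa s^2/5$.

So assume $H_1>0$. If a second clique has the same support, let $d$ be $\xi$ on the first and $-\xi$ on the second. Then $F(d)$ is $2H_1$ or $2H_1-H_0$. Both are positive, contradicting (3). The number of looped classes is therefore bounded.

**Chains.** Both $A$ and $B$ are strict partial orders on the unlooped classes. Let $y(P)$ be the total mass of the classes forming a free pair with $P$. Since $AA\subseteq B$, a class forms free pairs with at most two members of any chain.

Let $\mathcal C$ be a finite $B$-chain of unlooped classes of one type $\sigma$, and let $z(\mathcal C)$ be its total mass minus its largest mass. We claim that a move applies unless
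$$z(\mathcal C)\le C_1(x_*+y(P))\quad\text{for every }P\in\mathcal C,\tag{5}$$
where $C_1$ depends only on the system.

Assume $|\mathcal C|\ge2$. Applying (3) to the difference of two members gives $h:=h_{\sigma\sigma}\ge0$. Define a role $\rho$ of type $\sigma$ by
$$D=D^*=D^*(P),\qquad U=U^*=U(P)\cup\{P\}.$$
It has no free pairs, and $D\cap U=\emptyset$. It forms exactly one forced pair with each member of $\mathcal C$, and $\mathrm{val}(\rho)\ge\mathrm{val}(P)-O(y(P))$.

Remove all mass from $\mathcal C$ except that of one heaviest member. From that member, remove $z(\mathcal C)$ or its whole mass, whichever is smaller. The removed amounts $s_Q$ have sum $s\ge z(\mathcal C)$, and each is at most $s/2$.

Give this mass the role $\rho$. If $h>0$, make it one looped class, which contributes $I\ge hs^2$ internally. If $h=0$, make it two halves joined by a free pair, which contribute $I\ge\kappa s^2/5$. Both are templates because $(\sigma,\sigma)\in A_0\setminus B_0$.

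By (4), the linear change in $F$ is at least $-O(s(x_*+y(P)))$. The quadratic change is
$$I-hs^2+h\sum_{Q<Q'}s_Qs_{Q'}\ \ge\ I-\tfrac34hs^2\ \ge\ cs^2$$
for a constant $c>0$. This proves the claim.

There is now no infinite $A$-chain of unlooped classes. Such a chain would contain a monotone sequence of one type, whose alternate terms form a $B$-chain. Along its initial segments, $\min y(P)$ tends to zero while $z$ stays bounded away from zero. As $x_*=0$, this contradicts (5).

**Antichains.** Put $M(P,Q)=f(P,Q)+f(Q,P)$. If $P,Q$ are unlooped, $A$-incomparable and of the same type, then $F(\delta_P-\delta_Q)=0$. By (3), this vector is $M$-orthogonal to every balanced vector. Hence $M(P,N)-M(Q,N)$ depends only on the type of $N$.

The function $M$ takes boundedly many values, and there are boundedly many looped classes. So any sufficiently large $A$-antichain of one type contains $P\ne Q$ with $M(P,\cdot)=M(Q,\cdot)$ and the same relations to looped classes. We show that they have the same role, which is a contradiction.

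If $(P,N)$ is free, then $(N,Q)$ is absent by incomparability. Thus $f(Q,N)=g>\max(h,0)$, and $(Q,N)$ is free.

Suppose $(P,N)$ is forced but $(Q,N)$ is not. Then $N$ is unlooped, and we may choose it $A$-minimal. The pair is not in $B_0$, so reducedness gives a path $P\to N'\to N$. If $(P,N')$ is free, so is $(Q,N')$. If it is forced, so is $(Q,N')$, by minimality or because $N'$ is looped. Either way $(Q,N)$ is forced, a contradiction.

Exchanging $P$ and $Q$, and reversing directions, shows that the roles agree. So antichains have bounded size. Since there is also no infinite chain, $T$ is finite by Ramsey's theorem.

**Counting classes.** A $B$-antichain contains no $A$-chain of three members, so it is a union of two $A$-antichains. By Dilworth's theorem, the unlooped classes split into at most $b$ $B$-chains, each of one type, for a constant $b$. Each class lies in at most $2b$ free pairs.

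Let $x_{(j)}$ be the $j$th largest unlooped mass. A chain with more than $2j$ members has a member $P$ forming no free pair with the $j$ heaviest unlooped classes. Then $y(P)\le2b\,x_{(j)}$, so (5) gives $z(\mathcal C)\le C_2x_{(j)}$ with $C_2=(2b+1)C_1$.

Set $a_0=1$, $j_i=ba_i+\lceil bC_2\rceil+1$ and $a_{i+1}=2j_i$. For some $i\le b$, no chain has its length in $(a_i,a_{i+1}]$. Suppose there are at least $j=j_i$ unlooped classes.

Discard the chains of length at most $a_i$ and a heaviest member of every other chain. This discards at most $ba_i$ classes. The remaining mass is at most $bC_2x_{(j)}$, yet more than $bC_2$ of the $j$ heaviest classes remain. This contradiction shows that there are fewer than $j_b$ unlooped classes. ∎

## Proof of Lemma 10

Suppose the lemma fails. Then there are typed sets of sizes $m_j\to\infty$ on which, with probability at least $e^{-m_j^2/j}$, the conclusion fails for every $\ell\le j$. Worlds with more than $C'm_j^2$ violations have probability at most $e^{-2m_j^2}$ for a large constant $C'$, so we discard them.

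By compactness and the pigeonhole principle, along a subsequence there are sets $\mathcal B_j$ of the remaining failing worlds, of probability $e^{-o(m_j^2)}$, whose members converge uniformly to one kernel $\pi$. Its violation density is zero.

**An entropy bound.** Let $\Phi$ be the supremum of $F$ over finite templates with the type masses of $\pi$. By truncation, it also bounds $F$ on countable templates with these type masses. Coloring all but $o(m_j)$ individuals by a template and using (2) gives $\log Z\ge(\Phi-o(1))m_j^2$.

With $\mathrm H$ denoting entropy, put
$$\Psi=\iint\Big(\tfrac12\mathrm H(\pi(u,v))+h_{uv}\,\pi(u\to v)+r_{uv}\,\pi(u\leftrightarrow v)\Big)\,du\,dv.$$
The weight of $\mathcal B_j$ is at most $\exp((\Psi+o(1))m_j^2)$. To see this, average $\pi$ over a finite partition that refines the types and changes $\Psi$ arbitrarily little. Every world in $\mathcal B_j$ has a corresponding partition with nearly the same frequencies of pair states. There are $e^{O(m_j)}$ partitions, and multinomial coefficients bound the number of worlds for each. It follows that $\Psi\ge\Phi$.

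Let $A$ contain the pairs whose arc has positive probability under $\pi$, and $B$ those whose arc has probability one. Almost everywhere, these relations obey the type constraints, and $(u,v),(v,z)\in A$ implies $(u,z)\in B$.

Call $u$ looped if the points related to it in both directions have positive measure, and put $(u,u)$ in $A$ and $B$ exactly for these points. By Fubini's theorem, almost every mutual pair has looped ends, and almost every $A$-pair with a looped end is forced. Hence a countable independent sample almost surely forms a template.

Let $\bar F=\iint f$. Since $\mathrm H(q)+hq\le g$, with equality only at $q=p$,
$$\Phi\le\Psi\le\bar F.\tag{6}$$
The last inequality is an equality only if almost every free pair has probability $p$.

**Reduction to countable templates.** Suppose $N(u)$ is a measurable family of sets of positive measure. By separability of the measure algebra, its domain splits into countably many pieces within which any two sets $N(u)$ intersect in positive measure. Using this, we divide the points of each type into pieces of three kinds.

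1. For looped points, let $N(u)$ be the set of mutual neighbors. Almost all pairs within a piece are then forced.
2. For unlooped points whose free successors have positive measure, let $N(u)$ be that set. Almost all pairs within a piece are then absent, since $(u,v)\in A$ would force a pair from $u$ to a common free successor. Treat free predecessors likewise. If $(\sigma,\sigma)\notin A_0$, the remaining points of type $\sigma$ also form a piece with no internal pairs.
3. All other points of a type form one piece. Up to null sets, they have no free or mutual pairs.

Choose an independent random representative from each piece of positive measure $\mu$, and give it mass $\mu$. In expectation, this template reproduces the contribution to $\bar F$ of any two distinct pieces. It also reproduces the internal contributions of pieces of the first two kinds.

A piece of the third kind contributes at most $\max(h,0)\mu^2/2$ internally to $\bar F$. Make its representative looped if $h>0$, and otherwise split it into two halves joined by a free pair. The result is still a template, and the internal contribution is strictly larger. If such a piece existed, the expected value of $F$ would exceed $\bar F\ge\Phi$, which is impossible.

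So there is no such piece, equality holds throughout (6), and the random template almost surely attains $\Phi$. A template attaining $\Phi$ is saturated, since otherwise Lemma 8(a,b) would let us move a small mass to a better role. After merging equal roles it is reduced. By Lemma 9 it has at most $K$ distinct roles.

**Conclusion.** The same argument applies after refining the pieces by dyadic intervals. A finite independent sample lies in distinct pieces with probability tending to one, and is then distributed like their representatives. So almost every finite sample has at most $K$ distinct roles, and the same follows for an infinite sample.

Consequently, the type of $u$ together with its rows and columns in $A$ and $B$ takes at most $K$ values, up to null sets. Thus $A,B$ come from a finite template with positive masses and distinct roles. It attains $\Phi$, so it is basic. By equality in (6), $\pi$ is its step kernel with densities $\bar p_{PQ}$.

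Choose $\ell$ so that all its masses exceed $2/\ell$. For large $j$, the members of $\mathcal B_j$ are $(\ell,\eta(\ell))$-close to this template, a contradiction. ∎

## Proof of Lemma 12

Bounded $m$ is handled by enumeration. Otherwise fix a frame, and draw $b$ independent members from each class. Guess the role of each individual from whether it is related to all, some or none of each sample, in each direction.

By (F3), a guess is wrong with probability at most $4K(1-p_0/4)^b+O(b/m)$. For a large constant $b$, some choice of samples therefore gives at most $p_0m/(100L)$ wrong guesses.

For this choice, each guessed class differs from the true one in at most a fraction $p_0/100$ of its size. The densities between an individual and the guessed classes then determine its role exactly, using thresholds $p_0/8$ and $1-p_0/8$.

Try every basic template and every choice of samples, and test (F1)–(F3) for the resulting coloring. There are $O(m^{bK})$ candidates. ∎

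## Proof of Lemma 13

For each $\ell$ we choose positive constants in the order
$$c_1\gg\beta\gg\alpha\gg\eta(\ell).$$
Each is sufficiently small in terms of the system, $\ell$, $\theta$ and the earlier choices. Apply Lemma 10 and put $L=2L_0$. It suffices to treat worlds that are $(\ell,\eta)$-close to one fixed basic template, where $\eta=\eta(\ell)$.

Fix sets $C_P$ witnessing closeness and use the masses $x_P=|C_P|$. Let $\mu_v$ be the largest value of a role of the type of $v$. Roles of every type exist, by using only the pairs in $B_0$. A maximizing role is saturated by Lemma 8(b).

The *profile* of $v$ puts $P$ in $U$ if the density from $v$ to $C_P$ exceeds $\beta$, and in $U^*$ if it exceeds $1-\beta$. It defines $D,D^*$ likewise. An individual is *bad* if one of the following holds:

- its profile is not a saturated role;
- one of its free densities lies outside $[p_0/2,1-p_0/2]$;
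- it lacks a loop required by $B_T$.

Two individuals that are not bad form a *bad pair* if their relation contradicts $A_T$ or $B_T$. An *item* is a bad individual or a bad pair.

**The cost of items.** Fix $q\le\lceil\alpha m\rceil$ disjoint singletons and pairs, with union $S$, and a world $Y$ on $W\setminus S$. We claim that the close extensions of $Y$ in which all of them are items have total weight at most
$$\omega(Y)\exp\Big(\sum_{v\in S}\mu_v-c_1qm\Big).\tag{7}$$

Fix the profiles of $S$, in $e^{O(q)}$ ways. Fix the pairs inside $S$ and between $S$ and uncovered individuals. Their choices and weights contribute $e^{O(\alpha qm)}$. In every direction that a profile declares forced or absent, fix the exceptional pairs. These contribute $e^{O(\beta\log(1/\beta)qm)}$, including their effect on reciprocity.

Ignore violations for the moment. For individuals whose profiles are roles, the remaining pairs are independent with probabilities $p$ after normalization. Up to the errors above, such an individual contributes $e^{\mathrm{val}}\le e^{\mu_v}$. Any other individual contributes $e^{O(m)}$. We show that each item loses a factor $e^{-2c_1m}$ against the product of $e^{\mu_v}$ over its members.

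- *The profile of $v$ is not a role.* The type constraints hold automatically. Suppose $P\in D$, $Q\in U$ and $(P,Q)\notin B$. Outside $S$, $v$ has at least $\beta m/(2\ell)$ predecessors in $C_P$ and as many successors in $C_Q$. Closeness gives $\Omega(m^2)$ violations. If $P\in U$, $(P,Q)\in A$ and $Q\notin U^*$, use successors in $C_P$ and non-successors in $C_Q$. The last role condition is symmetric. The penalty $e^{-\Omega(m^2)}$ outweighs $e^{O(m)}$.
- *The role is not saturated.* Its value is at most $\mu_v-\kappa m/\ell$.
- *A free density is atypical.* Hoeffding's inequality gives a factor $e^{-\Omega(m/\ell)}$.
- *A required loop is missing.* Some class lies in $D\cap U$. It is looped and hence lies in $D^*\cap U^*$. This gives $\Omega(m/\ell)$ violations $(v,z,v)$.
- *A pair $(u,v)\in B_T$ is missing.* Some class $P$ lies in $U(u)\cap D(v)$. For each non-exceptional $z\in C_P\setminus S$, independently, $(u,z,v)$ is a violation with probability at least $p_0^2$. The expected penalty is at most $(1-p_0^2(1-e^{-w}))^{m/(2\ell)}$.
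- *A pair $(u,v)\notin A_T$ is present.* Some class lies in $U(v)\setminus U^*(u)$ or in $D(u)\setminus D^*(v)$. The same bound holds with triples $(u,v,z)$ or $(z,u,v)$.

Different items use disjoint random pairs and distinct violations, none lying within $Y$. Their factors multiply, which proves (7).

**Many items.** Suppose there are $q=\lceil\alpha m\rceil$ disjoint items, and let $x'_P=|C_P\setminus S|$. Restrictions $Y$ of close worlds differ from the template on $O(\eta m^2)$ pairs. Their total weight is at most $\exp(F(x')+O(\eta\log(1/\eta)m^2))$.

On the other hand, color $C_P\setminus S$ by $P$ and give every other individual a maximizing role. Lemma 8(d) and (2) give
$$Z_W\ge\exp\Big(F(x')+\sum_{v\in S}\mu_v-O(\alpha qm+\eta m^2)\Big).$$
There are $e^{O(m\log m)}$ choices of the sets $C_P$ and the items. By (7), this case has probability $e^{-\Omega(m^2)}$.

**Few items.** Otherwise take a maximal disjoint family of items, of size $q<\alpha m$, and delete its union $S$. The profiles of the remaining individuals satisfy (F2), by maximality.

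By closeness, all but $O(\alpha m)$ members of $C_P$ have profile $P$. So each new class differs from $C_P$ in $O(\alpha m)$ individuals, and there are $O(\alpha m)$ residual individuals. Conditions (F1) and (F3) follow. Thus $Y=X|_{W\setminus S}$ has a frame, and $|S|\le2q\le m/2$.

It remains to bound the probability of a given $q\ge1$. There are $m^{O(q)}$ choices of items. Given them, condition on $Y$. It has $m^{O(1)}$ frames by Lemma 12, and each frame leaves $e^{O(\alpha\log(1/\alpha)m)}$ choices of the sets $C_P$.

For any such choice, give $S$ maximizing roles and insert it among the residual individuals. Lemma 8(d), with (2) in the derived system, shows that all extensions of $Y$ together weigh at least
$$\omega(Y)\exp\Big(\sum_{v\in S}\mu_v-O(\alpha qm)\Big).$$
Dividing (7) by this bound and summing over the choices gives probability at most $e^{-c_1qm/2}$. Sum over $q\ge k$ and add the events of probability $e^{-\Omega(m^2)}$. Since $k\le m$, the lemma follows. ∎

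## Proof of Theorem 15

Put $J=K+1$. Only finitely many systems and basic templates occur in plans of length at most $J$, and this collection does not depend on $\theta$. We choose $\theta$ below. We then choose $L$ and $c$ so that Lemma 13 holds in all these systems.

**Long plans can be improved.** Consider a template whose classes are the individuals themselves. Its *cell* consists of the worlds that contain $B$ and whose off-diagonal pairs lie in $A$. These worlds have no violations. The logarithm of the cell's weight is $\sum_{u\ne v}f(u,v)$, plus a bounded loop term for each individual.

A plan of length $J$ and cost $\tau$ defines such a template from the inside out. On $W_{J+1}$, take only the pairs required by its system. For $i=J,\dots,1$, add the individuals finished at step $i$ using $A_{T_i},B_{T_i}$. Then insert $S_i$ with only the pairs required by the system of step $i$. The triple check in Lemma 8(d), and (1), show that each stage is a template.

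By Lemma 8(d) and (2), the worlds respecting the plan weigh at most $e^{O(\tau+|W_{J+1}|^2)}$ times this cell.

The finished classes of all steps form a template $T^*$ of the original system with more than $K$ classes. It is reduced, for two reasons.

- A forced pair lies in some $B_{T_i}$. Unwinding the definition, it lies in the original $B_0$ or is implied by a path through a finished class.
- The original type and the relations to the classes of steps $1,\dots,i$ determine an individual's role at step $i$. So these relations distinguish a class finished at step $i$ from every other class finished then or later.

There are finitely many possible $T^*$. Let $\gamma>0$ be the least of their constants in Lemma 9.

Let $x_*$ be the smallest class size in $T^*$. By (F1) it occurs at the last step, with $x_*\ge|W_J|/(2L)$ and $|W_{J+1}|\le\theta x_*$. Assume that $x_*$ is large and that $\sum_i|S_i|\le\theta x_*$. Lemma 9 moves $s\ge x_*/2$ finished individuals and gains at least $\gamma s^2$.

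At most $4\theta s$ individuals are never finished. Reattach them by Lemma 8(c), gluing along the unmoved finished individuals. Only pairs meeting a moved individual change. The logarithm of the cell's weight thus increases by at least $\gamma s^2-O(\theta s^2+s)$.

The hidden constants here do not depend on $\theta$. For sufficiently small $\theta$, we obtain
$$\omega(\text{worlds respecting the plan})\le e^{O(\tau)-\gamma s^2/2}\,\omega(\text{improved cell}).\tag{8}$$

**Part (a).** Consider plans of cost zero with $|W_i|>Ct$ at every step. If the conclusion fails, one of two events occurs. Either the world follows such a plan of length less than $J$ whose residual set exceeds $Ct$ and has no frame, or it follows such a plan of length $J$.

Conditioned on following a given plan, the residual world has the distribution of the derived system, by Lemma 8(d). Lemma 13 with $k=1$ shows that it lacks a frame with probability at most $e^{-cCt}$. Each world follows $n^{O(1)}$ plans, by Lemma 12. The first event therefore has probability at most $n^{O(1)}e^{-cCt}$.

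For the second event, group the plans into orbits under type-preserving renaming. An orbit is determined by the templates and the color counts, so there are $n^{O(1)}$ orbits. Fix one. Choose an improved cell for one of its plans and transport it to the others by renaming. We show that these cells overlap little.

Let $i\le J+1$ be the first index with $|W_i|\le2Ls$. Each class finished before step $i$ has more than $2s$ members. Record the following individuals with their colors in the plan:

- the moved individuals;
- all of $W_i$;
- a sample of $s$ unmoved members from each class finished before step $i$.

There are $n^{O(s)}$ possible records.

Draw a world from the improved cell in proportion to its weight. With probability at least $1-O(n)(1-p_0)^s$, every free direction between an unrecorded individual and a sample contains both a present and an absent pair. This probability is at least $1/2$, since $s\ge Ct/(4L)$. In that event, the world and the record determine the class of every unrecorded individual, and hence the plan.

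The weights of the improved cells of the orbit therefore sum to at most $2n^{O(s)}Z_W$. By (8), the probability of following a plan in this orbit is at most $2n^{O(s)}e^{-\gamma s^2/2}$.

None of the hidden constants depends on $C$. As $t\ge\log n$, the two events have total probability at most $e^{-t}$ for large $C$.

**Part (b).** Since $n\le t$, there are $e^{O(t)}$ plans of length at most $J$. We choose constants $b_1,\dots,b_J$ successively, and then take $C$ large.

While $|W_i|>C\sqrt t$, try to extend the plan using Lemma 13 with $k=\lceil b_it/|W_i|\rceil\le|W_i|$. A successful step costs at most $2b_it$. By (2), Lemma 8(d) and a union bound over the preceding plans, the probability of failing at step $i$ is at most
$$\exp\big(O((1+b_1+\dots+b_{i-1})t)-cb_it\big).$$
Choose $b_i$ to make this at most $e^{-t}/(2J)$.

If all $J$ steps are performed, then $\tau=O(t)$ and $x_*\ge C\sqrt t/(2L)$. For large $C$ we also have $\sum_i|S_i|\le\tau/(C\sqrt t)\le\theta x_*$, so (8) applies. A cell weighs at most $Z_W$. Hence all such plans together have probability at most
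$$\exp\big(O(t)-\gamma C^2t/(32L^2)\big)\le e^{-t}/2.$$
Outside these events, the process stops within $K$ steps and gives the required plan. ∎

## Proof of Theorem 2

**Small instances of a system.** We first show that if $|W|\le t$, counting and sampling with error $O(e^{-t})$ take time $e^{O(t)}$.

Take a plan from Theorem 15(b). Fix all atoms within $W_{j+1}$ and, for each $i$, all atoms within $W_i$ that meet $S_i$. These are $O(t)$ atoms. Call the set of worlds that respect the plan and have the fixed values a *box*. There are $e^{O(t)}$ boxes, and their union has probability at least $1-e^{-t}$.

Within a box, the weight is a product of single-atom factors. To see this, take a triple and the largest $i$ for which it lies in $W_i$.

- If $i=j+1$, all its atoms are fixed.
- If it meets $S_i$, at most one of its atoms is unfixed.
- Otherwise it contains an individual finished at step $i$, and it is not a violation by Lemma 8(d).

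Also, the reverse of an unfixed off-diagonal pair is absent. So we can compute the weight of a box and sample from it.

Now apply the Karp–Luby method. Choose a box in proportion to its weight, sample a world from it, and accept if this is the first box containing the world. Accepted worlds have the distribution conditioned on the union. The acceptance probability is the weight of the union divided by the sum of the box weights, and is at least $e^{-O(t)}$. Thus $e^{O(t)}$ trials give a sample and an estimate of $Z_W$, with error and failure probability $O(e^{-t})$.

**General instances of a system.** Let $|W|=n$ and $t=C'\log(2n/\varepsilon)$, with $C'$ a large constant. Consider the plans in Theorem 15(a). Let $Z^+$ be the total weight of all pairs consisting of such a plan and a world respecting it.

By Lemma 8(d), each of the polynomially many orbits of plans contributes a product of three terms to $Z^+$. They are the orbit size, an explicit product of single-atom sums, and the partition function of a derived system on at most $Ct$ individuals. The orbit size is a product of multinomial coefficients. Only finitely many derived systems occur. Using the small-instance algorithm, we can therefore estimate $Z^+$ and sample a pair with error $O(e^{-t})$ in time $n^{O(1)}e^{O(t)}$.

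By Lemma 12, we can list all plans followed by a given world. Their number is at most some $N=n^{O(1)}$ that does not depend on $t$. Every finished class has at least $Ct/L$ members. For large $C$, Hoeffding's inequality shows that a world conditioned to respect a plan follows it with probability at least $1/2$. Hence $Z^+\le2NZ_W$.

Sample a pair and reject it if the world does not follow the plan. Otherwise accept with probability $1/d$, where $d$ is the number of plans from Theorem 15(a) that the world follows.

With exact proposals, an accepted world has distribution $\mathbb P_W$ conditioned on following some such plan. The acceptance probability is $Z'/Z^+\ge1/(4N)$, where $(1-e^{-t})Z_W\le Z'\le Z_W$. Polynomially many trials therefore give both a sample and an estimate of $Z_W$.

The proposal error changes these outputs by $O(Ne^{-t})$, in total variation and in relative error respectively. For large $C'$ this is far below $\varepsilon$. Polynomially many bits of numerical precision suffice, and taking medians reduces the failure probability as needed.

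**From MLNs to systems.** Find a set of at most $k_0$ *centers* meeting all binary evidence, by enumeration. Enumerate the atoms among the centers that are consistent with the evidence. Extend the type of every other individual to include all atoms between it and the centers. There are boundedly many extended types, and the remaining evidence only restricts which of them each individual may have.

There are polynomially many vectors of type counts. Dynamic programming over the individuals counts, and uniformly samples, the permitted type assignments with each vector. By renaming symmetry, assignments with the same vector have the same total weight. It therefore suffices to treat one assignment per vector.

Sum out the binary predicates other than $R$ between non-centers. Up to a known factor, the resulting weights have the form of Definition 4, with
$$h=\log\frac{\psi_{10}}{\psi_{00}},\qquad r=\frac12\log\frac{\psi_{00}\psi_{11}}{\psi_{01}\psi_{10}}\ge0.$$
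By admissibility, the formulas other than transitivity affect $R(u,u)$ only through a weight $h'$ depending on the type of $u$.

A transitivity grounding that contains a center has at most one atom not yet fixed. If $w<\infty$, these groundings only change $h$, $h'$ and the known factor. We take $A_0$ to be complete and $B_0$ empty.

If $w=\infty$, discard assignments in which $R$ is not transitive on the centers. The centers then form a template $T$ with $A=B=R$, under trivial type constraints. Discard extended types that do not define a role over $T$ with $D=D^*$ and $U=U^*$. The remaining groundings containing a center impose exactly the constraints $A_T,B_T$, which satisfy (1) by Lemma 8(a).

In both cases we obtain one of finitely many systems. Summing the estimates over center assignments and type counts proves (a).

For (b), choose a term in proportion to its estimate and sample a type assignment. Sample $R$ by the algorithm above. Finally, sample the other binary atoms, which are conditionally independent between different unordered pairs. Running each stage with error a small constant multiple of $\varepsilon$ completes the proof. ∎
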